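# The Exact Price of Explainability in Constrained Pareto Set Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained Pareto set identification, a learner samples $K$ arms with unknown means in $\mathbb R^d$ and must find the Pareto set of those whose mean lies in a known convex set. In the explainable version of Kone, Kaufmann and Richert (2025), it must also label every rejected arm as infeasible or dominated. We determine what these labels cost for Gaussian arms.

The answer depends on one number $\gamma$, a maximal noise correlation between the constraints and the objectives. If $\gamma\ge0$, the worst-case ratio between the characteristic times of the two problems is exactly $2/(1-\gamma)$. Otherwise it is at most $2$. The same constant governs finite confidence. For $\gamma\ge0$, any identification algorithm with risk $\delta_0$, used as a black box, can be made to explain all its rejections with risk $\delta$ once
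$$\log\frac1{\delta_0}\ \ge\ (1+o(1))\,\frac{2}{1-\gamma}\,\log\frac K\delta .$$
The conversion computes one projection per arm and never tests dominance. Both the constant and the $\log K$ are necessary. The results hold for general preference cones, and extend to explanations that name the violated constraint.

## 1 Introduction

A trial that discards a treatment is expected to say why. Kone, Kaufmann and Richert (2025), henceforth KKR, formalized this requirement through two bandit problems. In *constrained Pareto set identification* (cPSI), the learner returns the Pareto set of the feasible arms. In its *explainable* version (e-cPSI), the learner also gives a valid reason for each rejection.

The first problem has a unique answer, and KKR give an asymptotically optimal algorithm for it, Game-cPSI. The second has up to $2^{K-1}$ correct answers, and they treat it with a separate lower bound and a separate algorithm, e-cAPE.

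How the two problems relate was left open, and the experiment in their Appendix G.2 points both ways. There, e-cAPE used slightly fewer samples than Game-cPSI, which suggests that explanations are cheap. Yet labels read off the empirical means of Game-cPSI were wrong in 39% of the runs, at nominal risk $0.01$.

Explanations can be expensive for two reasons. First, an arm can be close to the feasible region and close to the undominated region, but far from their intersection. It can then be rejected long before either reason is established. Second, only optimal arms can be wrongly rejected, whereas every rejected arm can be wrongly labelled. We compute the cost of both effects and show that, to leading order, there is no other.

### 1.1 Setting

There are $K\ge2$ arms. Arm $k$ returns independent $\mathcal N(\mu_k,\Sigma)$ samples, where $\Sigma$ is known and positive definite. An algorithm pulls arms adaptively, possibly with internal randomness, and answers at a stopping time $\tau$.

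Preferences are given by a closed convex cone $C\ne\mathbb R^d$ with non-empty interior. We write $x\preceq y$ if $y-x\in C$, and $x\prec y$ if $y-x\in\operatorname{int}C$. Arm $i$ is *dominated* by arm $j\neq i$ if $\mu_i\preceq\mu_j$. KKR take $C=\mathbb R^d_+$. A half-space $C$ gives the best feasible arm problem of Katz-Samuels and Scott (2019).

The feasible region is $P=P_1\cap\dots\cap P_m$, where the $P_l$ are closed and convex. We assume that $P\ne\mathbb R^d$ and that $P$ has non-empty interior. Arm $i$ is *feasible* if $\mu_i\in P$. The set of feasible arms not dominated by a feasible arm is $O^*(\boldsymbol\mu)$.

**Identification (cPSI).** The correct answer is $O^*(\boldsymbol\mu)$.

**Explanation.** A correct answer consists of $O^*(\boldsymbol\mu)$ and a valid label in $\{0,\dots,m\}$ for every other arm. Label $0$ is valid if the arm is dominated by a feasible arm. Label $l\ge1$ is valid if its mean lies outside $P_l$.

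The problem e-cPSI is the case $m=1$, however many inequalities define $P$. Taking $m>1$ asks the learner to name a violated constraint.

For either task, an algorithm is *$\delta$-correct* if, on every instance, it stops with an incorrect answer with probability at most $\delta$.

### 1.2 Contributions

We state the results here for e-cPSI with $\gamma\ge0$, where $\gamma$ is defined in (2). With independent objectives, this covers lower thresholds, boxes, simplices and ordering constraints.

1. **The asymptotic price.** The supremum over instances of the ratio of KKR's two characteristic times is exactly $2/(1-\gamma)$ (Theorem 3.2). It is finite for every polyhedron. It equals $2$ for thresholds and about $4d$ for an ordering constraint, and it is infinite for a ball.

2. **Every identification algorithm can explain.** An algorithm with risk $\delta_0$ yields explanations with risk about $K\delta_0^{(1-\gamma)/2}$ (Theorem 4.1). No new samples are drawn unless an arm was pulled more than $\bar N$ times, and $\bar N$ enters the required value of $\log(1/\delta_0)$ only through $\log\log\bar N$.

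3. **This exchange rate is optimal**, even for algorithms that ignore the black box (Theorem 3.4). At equal risk and for large $K$, the price of explanations therefore has order
$$\frac{1}{1-\gamma}\cdot\frac{\log(K/\delta)}{\log(1/\delta)}.$$
Characteristic times do not detect the second factor.

For general $m$, the same theorems hold with a Hoffman-type constant in place of $2/(1-\gamma)$. The upper and lower constants then differ by at most $1$.

**Notation.** $B(x,r)$ is the closed Euclidean ball. The dual cone of $C$ is $C^*=\{b:\langle b,x\rangle\ge0\text{ for all }x\in C\}$. A *normal* at $z\in\partial P$ is a vector $a\neq0$ with $\langle a,x-z\rangle\le0$ for all $x\in P$. We put $\phi(x)=\max_l\operatorname{dist}(x,P_l)$.

## 2 Related Work

Fixed-confidence Pareto set identification was studied by Auer et al. (2016) and Kone et al. (2023). Crépon et al. (2024) gave an asymptotically optimal algorithm, and Ararat and Tekin (2023) considered general cones.

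Katz-Samuels and Scott (2018) introduced feasible arm identification. Their 2019 paper introduced the explanatory requirement for a scalarized objective, and KKR carried it over to Pareto sets. These last two papers are the closest to ours. Later work on constrained best arm identification treats separate feasibility tests (Cai and Kandasamy, 2025) and correlated rewards and costs (*Safely Optimal*, arXiv:2612.41198). We know of no earlier reduction from explanation to identification, and no sharp comparison of their complexities.

The characteristic times that we compare come from the theory of Garivier and Kaufmann (2016), extended to multiple correct answers by Degenne and Koolen (2019). Logarithmic factors that such quantities miss are known in sparse recovery (Malloy and Nowak, 2014) and top-$k$ identification (Simchowitz et al., 2017; Chen et al., 2017). Our $\log K$ is of the same kind. The fast identifier in our lower bound is a verification procedure in the spirit of Karnin (2016).

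Bounding the distance to an intersection by the distances to its parts goes back to Hoffman (1952); see Bauschke and Borwein (1996) for convex sets. Here one of the parts, the undominated region, is non-convex and depends on the unknown instance. We prove a quadratic error bound for it, in a form suited to the classical change of measure by Hölder's inequality.

## 3 On the Complexity of Explanations

Applying $\Sigma^{-1/2}$ to the observations, to $C$ and to the $P_l$ gives an equivalent problem. We therefore take $\Sigma=I$, except in formula (2) and in one example.

### 3.1 A condition number

Call $z\in P$ *improvable* if $z\prec y$ for some $y\in P$. For a unit normal $a$ at $z\in\partial P$, let
$$H(z,a)=\sup_{x\notin P}\frac{\langle a,x-z\rangle}{\phi(x)} .$$
Taking $x=z+a$ shows that $H\ge1$. If $m=1$, then $H=1$.

**Definition 3.1.** Let
$$\kappa=\sup_{z,a,b}\frac{(H(z,a)+\|b\|)^2}{\|a-b\|^2},\qquad \bar\kappa=\max\Big\{\kappa,\ 1+\sup_{z,a}H(z,a)^2\Big\}.\tag{1}$$
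Here $z\in\partial P$, $a$ is a unit normal at $z$, and $b\in C^*$, with $b=0$ unless $z$ is improvable.

The denominator never vanishes. Indeed, if $z\prec y\in P$ and $b\ne0$, then $\langle a,y-z\rangle\le0<\langle b,y-z\rangle$. Taking $b=0$ gives $\kappa\le\bar\kappa\le\kappa+1$.

For $m=1$, the best length of $b$ in (1) is $1$. In the original coordinates this gives
$$\kappa=\frac2{1-\gamma},\qquad\bar\kappa=\max\{\kappa,2\},\qquad\gamma=\sup_{a,b}\frac{a^\top\Sigma b}{\sqrt{a^\top\Sigma a\;\, b^\top\Sigma b}}.\tag{2}$$
The supremum is over normals $a$ at improvable boundary points and over $b\in C^*\setminus\{0\}$. We set $\gamma=-1$ if there is no such point. Thus $\gamma$ is the largest noise correlation between violating a constraint and improving a weighted sum of the objectives.

If the $P_l$ are polyhedra, then $\bar\kappa<\infty$. Hoffman's theorem gives $\operatorname{dist}(x,P)\le H_0\phi(x)$ for a constant $H_0$, so $H\le H_0$. There are finitely many normal cones, and those at improvable points meet $C^*$ only at $0$, so $\gamma<1$. Finally, $\kappa\le 2H_0^2/(1-\gamma)$.

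### 3.2 Characteristic times

For $w\in\mathbb R_+^K$, put $D_w(\boldsymbol\lambda)=\frac12\sum_kw_k\|\mu_k-\lambda_k\|^2$. For an answer $R$ to either task, let $\operatorname{Alt}(R)$ be the set of instances on which $R$ is incorrect. With $w$ ranging over the simplex, define
$$T^*(\boldsymbol\mu)^{-1}=\sup_w\inf_{\operatorname{Alt}(O^*(\boldsymbol\mu))}D_w,\qquad T^*_{\mathcal M}(\boldsymbol\mu)^{-1}=\max_R\,\sup_w\inf_{\operatorname{Alt}(R)}D_w,$$
where $R$ ranges over the correct explained answers for $\boldsymbol\mu$. These are the coefficients of $\log(1/\delta)$ in KKR's two lower bounds (their Propositions 3.2 and 3.4).

**Theorem 3.2.** *Every instance satisfies $T^*\le T^*_{\mathcal M}\le\bar\kappa\,T^*$. The supremum of $T^*_{\mathcal M}/T^*$, over all $K$ and all instances with $T^*<\infty$, is at least $\kappa$. In particular, for e-cPSI with $\gamma\ge0$,*
$$\sup_{K,\boldsymbol\mu}\ \frac{T^*_{\mathcal M}(\boldsymbol\mu)}{T^*(\boldsymbol\mu)}=\frac2{1-\gamma}.$$

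The upper bound holds for each allocation separately, with an explicit labelling.

**Proposition 3.3.** *Assume $\bar\kappa<\infty$. Let $w\in\mathbb R_+^K$ and $O=O^*(\boldsymbol\mu)$, and suppose that $G=\inf_{\operatorname{Alt}(O)}D_w>0$. Give each $i\notin O$ a label $l\ge1$ with $\frac12w_i\operatorname{dist}(\mu_i,P_l)^2\ge G/\bar\kappa$ if there is one, and label $0$ otherwise. This answer is correct on every $\boldsymbol\lambda$ with $D_w(\boldsymbol\lambda)<G/\bar\kappa$.*

### 3.3 A lower bound at finite confidence

**Theorem 3.4.** *Let $1<\kappa'<\kappa$. There are $K_0$ and $\delta_*>0$ such that the following holds for all $K\ge K_0$ and all $\delta,\delta_0\le\delta_*$. There is a $\delta_0$-correct cPSI algorithm $\mathcal A$ such that every $\delta$-correct explanation algorithm $\mathcal B$ satisfies*
$$\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal B}]\ \ge\ \kappa'\,\frac{\log(K/\delta)}{\log(1/\delta_0)}\ \mathbb E_{\boldsymbol\mu}[\tau_{\mathcal A}]$$
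*on some instance with $0<\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal A}]<\infty$.*

No relation between $K$, $\delta$ and $\delta_0$ is assumed. The algorithm $\mathcal B$ may depend on $\mathcal A$ in any way.

## 4 An Optimal Reduction from Explanation to Identification

### 4.1 Explaining without testing dominance

Fix $\delta\le1/2$ and an integer $\bar N\ge1$. Let
$$L=\log\frac K\delta,\qquad\zeta=L+\log\big(9L\log(e\bar N)\big),\qquad\beta=\frac12\Big(1+\frac1L\Big)\big(\sqrt d+\sqrt{2\zeta}\big)^2 .$$

**Algorithm 1: Explain($\mathcal A$)**

1. Run the cPSI algorithm $\mathcal A$. Let $\widehat O$ be its answer, $N_i$ its pull counts and $\hat\mu_i$ its empirical means.
2. For each $i\notin\widehat O$:
   - If $N_i\le\bar N$, set $n_i=N_i$ and $\bar X_i=\hat\mu_i$. Otherwise set $n_i=48N_i$, and let $\bar X_i$ be the mean of $n_i$ fresh samples.
   - Give $i$ a label $l\ge1$ with $n_i\operatorname{dist}(\bar X_i,P_l)^2>2\beta$ if there is one. Otherwise give it label $0$.
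3. Return $\widehat O$ and the labels.

For an arm that was never pulled, any product with $N_i$ or $n_i$ is zero.

Label $0$ is assigned without comparing the arm with any other. The reason is that an undominated arm close to $P$ could be made optimal by a small change of its mean. To reject such an arm safely, $\mathcal A$ must already have collected enough data to reveal that it is infeasible.

### 4.2 Sample Complexity Guarantees

**Theorem 4.1.** *Let $\mathcal A$ be any $\delta_0$-correct cPSI algorithm with $\log(1/\delta_0)\ge\bar\kappa\beta$, where $\bar\kappa<\infty$. Then Explain($\mathcal A$) is a $\delta$-correct explanation algorithm. It uses exactly $\tau_{\mathcal A}$ samples if no rejected arm was pulled more than $\bar N$ times, and at most $49\,\tau_{\mathcal A}$ samples in every case.*

If $d+\log\log(e\bar N)=o(L)$, then $\beta=(1+o(1))\log(K/\delta)$. For fixed $d$, this allows $\bar N$ of order $\exp(\exp\sqrt L)$. When $\kappa=\bar\kappa$, Theorem 3.4 shows that the condition on $\delta_0$ is sharp. If it is relaxed by a constant factor, some identifier cannot be matched in sample complexity by any explanation algorithm.

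We can also compare the two tasks at the same risk, with no horizon and no instance-dependent term.

**Corollary 4.2.** *There is an absolute constant $c_0$ with the following property. For every $\delta\le1/8$ and every $\delta$-correct cPSI algorithm $\mathcal A$, there is a $\delta$-correct explanation algorithm $\mathcal B$ such that, on every instance,*
$$\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal B}]\le c_0\,\kappa\,\frac{\log(K/\delta)+d}{\log(1/\delta)}\ \mathbb E_{\boldsymbol\mu}[\tau_{\mathcal A}] .$$

All our upper bounds rest on the following error bound.

**Lemma 4.3.** *Assume $\bar\kappa<\infty$. Let $U\subset P$ be finite, let $Q=\{x: x\not\prec u\text{ for all }u\in U\}$, and let $y\in Q\setminus P$. There are $z\in P\cap Q$, $z'\in\mathbb R^d$, $\theta\in(0,1]$ and $c>0$ such that $1+c\le\theta\bar\kappa$ and*
$$\theta\|x-z\|^2+(1-\theta)\|x-z'\|^2\le\|x-y\|^2+c\,\phi(x)^2\qquad\text{for all }x\in\mathbb R^d.\tag{3}$$

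At $x=\hat\mu_i$, inequality (3) bounds the likelihood of the true mean $y$ by a geometric mean of the likelihoods of $z$ and $z'$. The loss is controlled whenever the feasibility test does not fire. Since $z$ is feasible and not strictly dominated, $\mathcal A$ rarely rejects an arm with mean $z$. Hölder's inequality transfers this to $y$.

**Beyond Gaussian arms.** Proposition 3.3 is deterministic, so it can be applied to the empirical means with $w$ equal to the pull counts. Then $G$ is the stopping statistic of Game-cPSI. Suppose a threshold $h$ satisfies $\frac12\sum_kN_k\|\hat\mu_k-\mu_k\|^2\le h$ at all times with probability at least $1-\delta$. Stopping when $G>\bar\kappa h$ and using the labels of the proposition is then $\delta$-correct, under any sampling rule and any noise for which $h$ is valid.

## 5 Examples

The table gives the exact value of $\sup T^*_{\mathcal M}/T^*$ for $C=\mathbb R^d_+$ and $d\ge2$. Unless stated otherwise, $\Sigma=I$ and $m=1$.

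| Feasible region | Price |
|---|---|
| Upper limits only: $P-C\subset P$ | $1$ |
| Box with at least one lower bound, or $\{x\ge0,\ \sum_c x_c\le1\}$ | $2$ |
| Lower thresholds, $d=2$, noise correlation $\rho\le0$ | $2/(1+\rho)$ |
| Half-space whose unit normal $a$ has entries of both signs | $2/(1-\lVert a_+\rVert)$ |
| $x_1\le\dots\le x_d$ | $2d\,(1+\sqrt{1-1/d})$ |
| Euclidean ball | $\infty$ |
| Lower thresholds on $m<d$ objectives, violated one named | $m+1$ |

**Upper limits.** No boundary point is improvable. By Lemma B.1, moving a rejected arm onto $\partial P$ costs at least $G$. So no rejected arm changes its feasibility when $D_w(\boldsymbol\lambda)<G$. Labelling the arms by their feasibility under $\boldsymbol\mu$ gives $T^*_{\mathcal M}=T^*$.

**Boxes, the simplex and thresholds.** Only lower bounds are active at improvable points, so all normals there are non-positive. The pair $a=-e_c$, $b=e_{c'}$ with $c\neq c'$ is optimal. It gives $\gamma=0$, or $\gamma=-\rho$ in the correlated case. Negative correlation between efficacy and safety thus makes explanations expensive. For $m$ named thresholds, $\sup H^2=m$, and taking $b$ along an unconstrained coordinate gives $\kappa=\bar\kappa=m+1$.

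**Half-spaces and balls.** A boundary point is improvable exactly when its normal has a negative entry. The best $b$ is proportional to the positive part $a_+$. For the ball, $\|a_+\|$ can approach $1$.

**Ordering constraints.** Every point is improvable, and the entries of every normal sum to zero. Hence $\|a_+\|^2\le\|a_+\|_1^2=\|a_-\|_1^2\le(d-1)\|a_-\|^2$. Equality holds for the normal $(d-1,-1,\dots,-1)$ at the origin, so $\gamma=\sqrt{1-1/d}$.

## 6 Conclusion and remarks

Explainable identification reduces to plain identification. Its cost is the product of a geometric factor, known before any data are collected, and a factor that accounts for the number of labels.

Three gaps remain. For e-cPSI with $\gamma<0$, we only locate the price between $2/(1-\gamma)$ and $2$. We do not know whether the additive $d$ in Corollary 4.2 is necessary. Finally, the black-box theorem uses Gaussian likelihoods with a common covariance.

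## A Outline

Appendix B proves Lemma 4.3, Proposition 3.3 and the upper bound of Theorem 3.2. Appendix C proves Theorem 4.1 and Corollary 4.2. Appendix D proves the lower bounds of Theorems 3.2 and 3.4.

## B The Error Bound and Its Consequences

### B.1 Proof of Lemma 4.3

The set $Q$ is closed. It contains $y+C$, because $C+\operatorname{int}C\subset\operatorname{int}C$.

Call $z\in P$ *good* if there are a unit vector $a$ and numbers $H\ge1$ and $g\in[0,1)$ such that

- (i) $\langle a,x-z\rangle\le H\phi(x)$ for all $x$;
- (ii) $\langle a,y-z\rangle\ge\sqrt{1-g^2}\,\|y-z\|$;
- (iii) $H^2+2Hg+1\le\bar\kappa(1-g^2)$.

Condition (iii) confines $(H,g)$ to a compact subset of $[1,\infty)\times[0,1)$. Then (ii), together with (i) at $x=y$, bounds $\|y-z\|$. All three conditions are closed, so the set of good points is compact.

**Step 1: a path of good points.** For $t\ge0$, let $z_t$ minimize
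$$\|z-y\|^2+t\operatorname{dist}(z,y+C)^2$$
over $z\in P$. By strong convexity, $z_t$ is unique and continuous in $t$.

Put $v_t=y-z_t\ne0$. Let $w_t$ be the vector from $z_t$ to its projection on $y+C$. Moreau's decomposition gives $w_t\in C^*$ and $\langle w_t,v_t\rangle=\|w_t\|^2\ge0$. Hence $v_t+tw_t\ne0$, and by first-order optimality this vector is a normal at $z_t$.

Let $a$ be its normalization, $H=H(z_t,a)$ and $g=\sin\angle(a,v_t)$. The angle is acute, so (i) and (ii) hold. If $g=0$, then (iii) holds by the definition of $\bar\kappa$. In particular, $z_0$ is good.

Now suppose that $z_t\notin Q$ and $g>0$. Then $z_t$ is improvable and $tw_t\neq0$. Since $a$ is a positive combination of $v_t$ and $w_t$,
$$\angle(a,v_t)+\angle(a,w_t)=\angle(v_t,w_t)\le\pi/2 .$$
Therefore $\langle a,w_t\rangle\ge g\|w_t\|$. Take $b=\sigma w_t/\|w_t\|$ in (1), with $\sigma=(1+Hg)/(H+g)$. This gives
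$$\kappa\ge\frac{(H+\sigma)^2}{1+\sigma^2-2g\sigma}=\frac{H^2+2Hg+1}{1-g^2},$$
which implies (iii). Thus every $z_t\notin Q$ is good.

**Step 2: a good point in $Q$.** If the path meets $Q$, its first point in $Q$ is either $z_0$ or a limit of good points, so it is good.

Otherwise every $z_t$ is good and improvable. Taking $b=tw_t/\|v_t+tw_t\|$ in (1) gives $t\|w_t\|\le\sqrt\kappa\,\|v_t\|$, and the right side is bounded. Hence $\operatorname{dist}(z_t,y+C)=\|w_t\|\to0$. Any limit point of $z_t$ as $t\to\infty$ is good and lies in $y+C\subset Q$.

**Step 3: the inequality.** Let $z\in Q$ be good, with parameters $a,H,g$. Put $v=y-z$ and
$$\theta=\frac{1-g^2}{1+Hg},\qquad c=\frac{H(H+g)}{1+Hg},\qquad s=\frac{\theta\|v\|}{\sqrt{1-g^2}} .$$
Condition (iii) says exactly that $1+c\le\theta\bar\kappa$.

If $g>0$, set $z'=z+(v-sa)/(1-\theta)$. Expanding the squares,
$$\theta\|x-z\|^2+(1-\theta)\|x-z'\|^2-\|x-y\|^2=2s\langle a,x-z\rangle-R,\tag{4}$$
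where $R=\|v\|^2-\|v-sa\|^2/(1-\theta)$. By (ii), $\|v-sa\|^2\le(1-2\theta)\|v\|^2+s^2$. Also $\theta\|v\|^2=s^2(1+Hg)$ and $1-\theta=g(H+g)/(1+Hg)$. Hence
$$R\ge\frac{\theta\|v\|^2-s^2}{1-\theta}=\frac{s^2H^2}{c}.$$

If $g=0$, then $\theta=1$, $c=H^2$ and $v=sa$. So (4) holds for any $z'$, with $R=s^2=s^2H^2/c$.

In both cases, (i) bounds (4) by $2sH\phi(x)-s^2H^2/c\le c\,\phi(x)^2$. ∎

### B.2 Proof of Proposition 3.3

**Lemma B.1.** *Let $O\subset[K]$ and $i\notin O$. Suppose that $\lambda_i\in P$ and that $\lambda_i\not\prec\lambda_j$ for every feasible arm $j$ of $\boldsymbol\lambda$. Then $\boldsymbol\lambda$ lies in the closure of $\operatorname{Alt}(O)$, and every $\delta_0$-correct cPSI algorithm satisfies $\mathbb P_{\boldsymbol\lambda}(\tau<\infty,\widehat O=O)\le\delta_0$.*

*Proof.* Fix $e\in\operatorname{int}C$, and subtract $\eta e$ from every mean except $\lambda_i$. For small $\eta>0$, the infeasible arms stay infeasible. No previously feasible arm $j$ dominates $i$, since $\lambda_i\preceq\lambda_j-\eta e$ would imply $\lambda_i\prec\lambda_j$. So $i$ is optimal, and the perturbed instance lies in $\operatorname{Alt}(O)$.

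For each $t$, the probability $\mathbb P_{\boldsymbol\lambda}(\tau\le t,\widehat O=O)$ is continuous in $\boldsymbol\lambda$, hence at most $\delta_0$. Let $t\to\infty$. ∎

To prove the proposition, let $D_w(\boldsymbol\lambda)<G/\bar\kappa$. Then $O^*(\boldsymbol\lambda)=O$, and the labels $l\ge1$ are valid by construction.

Suppose that some arm $i$ has an invalid label $0$. It is neither optimal nor dominated by a feasible arm, so $y=\lambda_i\notin P$. Apply Lemma 4.3 with $U$ the set of feasible means of $\boldsymbol\lambda$. Let $\boldsymbol\lambda'$ be $\boldsymbol\lambda$ with $y$ replaced by $z$. Lemma B.1 gives $D_w(\boldsymbol\lambda')\ge G$. However, (3) at $x=\mu_i$ gives
$$\theta D_w(\boldsymbol\lambda')\le D_w(\boldsymbol\lambda)+\tfrac c2w_i\phi(\mu_i)^2<(1+c)G/\bar\kappa\le\theta G,$$
a contradiction. ∎

The answer in the proposition is in particular correct on $\boldsymbol\mu$. Taking the supremum over $w$ gives $T^*_{\mathcal M}\le\bar\kappa T^*$. The inequality $T^*\le T^*_{\mathcal M}$ holds because $\operatorname{Alt}(O)\subset\operatorname{Alt}(R)$ for every correct explained answer $R$.

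## C Analysis of Explain

### C.1 Proof of Theorem 4.1

Fix $\boldsymbol\mu$. Let $O=O^*(\boldsymbol\mu)$, $\mathcal G=\{\tau_{\mathcal A}<\infty,\widehat O=O\}$ and $\varepsilon=\delta/(9K)$. Note that $\delta_0\le e^{-\beta}\le e^{-\zeta}\le\varepsilon$.

We show that each $i\notin O$ receives an invalid label on $\mathcal G$ with probability at most $8\varepsilon$. The total risk is then at most $\varepsilon+8K\varepsilon\le\delta$.

**Step 1: an invalid label $l\ge1$.** This requires $n_i\|\bar X_i-\mu_i\|^2>2\beta$. A standard Gaussian vector $W$ in $\mathbb R^d$ satisfies $\mathbb P(\|W\|>\sqrt d+\sqrt{2\zeta})\le e^{-\zeta}$. So the branch with fresh samples contributes at most $\varepsilon$.

For the other branch, let $S_n$ be the sum of the first $n$ centred samples of arm $i$. Cover $[1,\bar N]$ by at most $1+2L\log\bar N\le2L\log(e\bar N)$ geometric blocks of ratio $1+1/L$. In a block whose largest integer is $n'$, the event $\|S_n\|^2>2\beta n$ implies $\|S_n\|>\sqrt{n'}(\sqrt d+\sqrt{2\zeta})$.

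Lévy's inequality states that $\mathbb P(\max_{n\le n'}\|S_n\|>x)\le2\,\mathbb P(\|S_{n'}\|>x)$. So each block contributes at most $2e^{-\zeta}$, and the sum over blocks is at most $4\varepsilon$.

**Step 2: a change of measure.** Label $0$ is invalid only if $i$ is not dominated by a feasible arm. Assume this from now on. Then $y=\mu_i\notin P$. Take $z,z',\theta,c$ from Lemma 4.3, with $U$ the set of feasible means.

Write $\mathbb P_u$ for the law of the run of $\mathcal A$ when $\mu_i$ is replaced by $u$. By Lemma B.1, $\mathbb P_z(\mathcal G)\le\delta_0$. On $\{\tau_{\mathcal A}<\infty\}$, the likelihood ratio of $\mathbb P_u$ to $\mathbb P_z$ is
$$\Lambda(u)=\exp\Big(\tfrac{N_i}2\big(\|\hat\mu_i-z\|^2-\|\hat\mu_i-u\|^2\big)\Big).$$

Let $E\subset\mathcal G$ be determined by the run of $\mathcal A$. Suppose that for some fixed $\alpha\in(0,1]$, $u\in\mathbb R^d$ and $A\in\mathbb R$,
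$$N_i\big[\alpha\|\hat\mu_i-z\|^2+(1-\alpha)\|\hat\mu_i-u\|^2-\|\hat\mu_i-y\|^2\big]\le2A\quad\text{on }E.\tag{5}$$
Then $\Lambda(y)\le e^A\Lambda(u)^{1-\alpha}$ on $E$. Hölder's inequality gives
$$\mathbb P_y(E)\le e^A\,\mathbb P_z(E)^\alpha\,\mathbb P_u(E)^{1-\alpha}\le e^{A-\alpha\bar\kappa\beta}.\tag{6}$$

**Step 3: label $0$ from the old samples.** Let $E=\mathcal G\cap\{N_i\phi(\hat\mu_i)^2\le2\beta\}$. By (3), condition (5) holds with $\alpha=\theta$, $u=z'$ and $A=c\beta$. Since $\theta\bar\kappa\ge1+c$, we get $\mathbb P_y(E)\le e^{-\beta}\le\varepsilon$.

**Step 4: label $0$ from fresh samples.** Let $r=\phi(y)$. Inequality (3) at $x=y$ gives $\|y-z\|^2\le\bar\kappa r^2$.

Take $\alpha=3/(2\bar\kappa)\le3/4$ and $u=z+(y-z)/(1-\alpha)$. The bracket in (5) then equals $\frac\alpha{1-\alpha}\|y-z\|^2\le6r^2$. By (6),
$$\mathbb P_y\big(\mathcal G\cap\{6N_ir^2\le\beta\}\big)\le e^{\beta/2-3\beta/2}\le\varepsilon .$$

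If instead $6N_ir^2>\beta$, the number of fresh samples satisfies $n_ir^2>8\beta$. Choose $l$ with $\operatorname{dist}(y,P_l)=r$. Let $a$ be the unit vector pointing to $y$ from its projection on $P_l$. By convexity, $\operatorname{dist}(\bar X_i,P_l)\ge r+\langle a,\bar X_i-y\rangle$. Label $0$ therefore forces $\sqrt{n_i}\,\langle a,\bar X_i-y\rangle\le-\sqrt{2\beta}$. Conditionally on the run of $\mathcal A$, this has probability at most $e^{-\beta}\le\varepsilon$.

Steps 1, 3 and 4 contribute $5\varepsilon$, $\varepsilon$ and $2\varepsilon$ respectively. ∎

### C.2 Proof of Corollary 4.2

We may assume $\kappa<\infty$. Take $\bar N=1$, so that $\beta\le16(L+d)$, and let $k=\lceil\bar\kappa\beta/\log(1/(4\delta))\rceil$. Let $\mathcal A'$ repeat $\mathcal A$ independently until some answer has appeared $k$ times, and return that answer.

If $\mathcal A'$ errs, at least $k$ of the first $2k-1$ runs err. This has probability at most $\binom{2k-1}k\delta^k\le(4\delta)^k\le e^{-\bar\kappa\beta}$. By Theorem 4.1, $\mathcal B=$ Explain($\mathcal A'$) is $\delta$-correct.

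If $\mathbb E[\tau_{\mathcal A}]<\infty$, the expected number of runs is at most $k/(1-\delta)$. Wald's identity gives $\mathbb E[\tau_{\mathcal B}]\le49k\,\mathbb E[\tau_{\mathcal A}]/(1-\delta)$. To conclude, use $\bar\kappa\le2\kappa$ and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

## D Lower Bounds

### D.1 A hard configuration

The next lemma gives a mean $x_*$ that is far from being optimal, but close to a counterexample for each possible label.

**Lemma D.1.** *Let $1<\kappa'<\kappa$. There are points $x_*,x_0,\dots,x_m$, points $u_1,\dots,u_p$ with $p\ge0$, and numbers $r,\eta>0$ with the following properties, where $D=\sqrt{\kappa'}\,r$ and $K>p$ is arbitrary.*

- *(a) $\|x_l-x_*\|\le r$ for $0\le l\le m$.*
- *(b) If $\lambda_j\in B(u_j,\eta)$ for $j\le p$ and $\lambda_i\in B(x_*,D)$ for $i>p$, then $O^*(\boldsymbol\lambda)=[p]$.*
- *(c) If moreover $\lambda_j=u_j$ for all $j\le p$, then label $l$ is invalid for any arm $i>p$ with mean $x_l$.*

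*Proof.* Choose $z,a,b$ as in (1), and $x_*\notin P$, such that $H'=\langle a,x_*-z\rangle/\phi(x_*)$ is positive and
$$H'+\|b\|>\sqrt{\kappa'}\,\|a-b\|.$$
The function $\phi$ is convex and vanishes at $z$. So moving $x_*$ along the segment towards $z$ does not decrease $H'$, and we may take $x_*$ as close to $z$ as we wish.

Put $r=\phi(x_*)$. For $l\ge1$, let $x_l$ be the projection of $x_*$ on $P_l$. Let $x_0=x_*+rb/\|b\|$, or $x_0=x_*$ if $b=0$. This gives (a), and (c) for $l\ge1$.

Let $\mathcal K=P\cap B(x_*,D)$. Every $q\in P$ satisfies $\langle a,x_*-q\rangle\ge H'r$. If $b=0$, it follows that $\mathcal K$ is empty, and the lemma holds with $p=0$.

Suppose $b\ne0$. Every $q\in P\cap(x_0+C)$ satisfies $\langle a-b,x_*-q\rangle\ge(H'+\|b\|)r$, and hence $\|x_*-q\|>D$. Thus $\mathcal K$ is disjoint from the closed set $x_0+C$.

Since $z$ is improvable, there is $y\in\operatorname{int}P$ with $z\prec y$. Take $x_*$ so close to $z$ that $q\prec y$ for all $q\in\mathcal K$. For each such $q$ and small $s>0$, the point $u=q+s(y-q)$ satisfies
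$$u\in\operatorname{int}P,\qquad q\prec u,\qquad u\notin x_0+C .$$
By compactness, finitely many of the open sets $u-\operatorname{int}C$ cover $\mathcal K$. Delete, one at a time, any point $u$ with $u\preceq u'$ for another remaining point $u'$. This preserves the cover and leaves pairwise incomparable points $u_1,\dots,u_p$.

Feasibility, incomparability and the covering of $\mathcal K$ all survive perturbations of some size $\eta>0$. So in (b), every feasible arm $i>p$ satisfies $\lambda_i\prec\lambda_k$ for some $k\le p$. Such an arm cannot dominate an arm $j\le p$, as this would give $\lambda_j\prec\lambda_k$. This proves (b).

In (c), every feasible mean is some $u_j$ or lies in $\mathcal K$. None of these is in $x_0+C$, so label $0$ is invalid at $x_0$. ∎

### D.2 Lower bound of Theorem 3.2

The claim is immediate if $\kappa=1$. Otherwise, fix $\kappa'\in(1,\kappa)$ and apply Lemma D.1. Take $\boldsymbol\mu=(u_1,\dots,u_p,x_*,\dots,x_*)$, with $n$ copies of $x_*$.

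Use weights proportional to $\eta^{-2}$ on the first $p$ arms and to $D^{-2}$ on the others. By (b), $T^*\le2p/\eta^2+2n/D^2$.

For any correct explained answer and any $w$ in the simplex, some arm $i>p$ has $w_i\le1/n$. If its label is $l$, moving it to $x_l$ invalidates the answer, by (c). By (a), this costs at most $r^2/(2n)$. Hence $T^*_{\mathcal M}\ge2n/r^2$.

As $n\to\infty$, the ratio of the two bounds tends to $D^2/r^2=\kappa'$. ∎

### D.3 Proof of Theorem 3.4

Apply Lemma D.1 with some $\kappa''\in(\kappa',\kappa)$. Fix a small $\epsilon>0$, and put $n=K-p$.

Draw a random instance as follows. Arm $j\le p$ has mean $u_j$. Each arm $i>p$ independently receives a type $Y_i$ and has mean $x_{Y_i}$. The type is $*$ with probability $1-\epsilon$, and each of $0,\dots,m$ with probability $q=\epsilon/(m+1)$. Write $\bar\tau_{\mathcal A}$ and $\bar\tau_{\mathcal B}$ for expected stopping times averaged over this prior.

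**Step 1: a fast identifier.** Assign the ball $B(u_j,\eta)$ to arm $j\le p$. Assign to each other arm the ball $B(x_*,D)$ and the $m+1$ balls $B(x_l,D-r)$, which are contained in it.

The algorithm $\mathcal A$ treats the arms in turn. It pulls an arm until, for one of its balls $B(u,R)$, the empirical mean is within $\epsilon R$ of $u$ and the number of pulls is at least
$$n_R=\frac{2\log((m+2)/\delta_0)}{(1-\epsilon)^2R^2}.$$
When all arms have passed, it returns $[p]$.

If $O^*(\boldsymbol\lambda)\ne[p]$, then by (b) some arm $k$ has its mean outside all of its balls. Suppose it passes through $B(u,R)$ after $t\ge n_R$ pulls. Put $\alpha=(1-\epsilon)R$, and let $S_t$ be its noise sum along the unit vector in the direction $u-\lambda_k$. Then $S_t\ge\alpha t$, so the martingale $\exp(\alpha S_t-\alpha^2t/2)$ has reached $(m+2)/\delta_0$. By Ville's inequality, this has probability at most $\delta_0/(m+2)$. A union bound over the balls of this one arm shows that $\mathcal A$ is $\delta_0$-correct on all instances.

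An arm whose mean is the centre of one of its balls $B(u,R)$ is pulled at most $n_R+O(1)$ times in expectation. Indeed, the probabilities of a deviation larger than $\epsilon R$ are summable in $t$. Hence
$$\bar\tau_{\mathcal A}\le\frac{2\log((m+2)/\delta_0)}{(1-\epsilon)^2}\Big(\frac K{D^2}+\frac{\epsilon K}{(D-r)^2}+\frac p{\eta^2}\Big)+O(K),\tag{7}$$
where the implied constant does not depend on $K$ or $\delta_0$.

**Step 2: the evidence that labels require.** Let $\mathcal B$ be $\delta$-correct. We may assume $\bar\tau_{\mathcal B}<\infty$. The prior and the likelihood both factorize over arms, so the types are independent given the history at stopping. Let $\pi_i$ be the posterior law of $Y_i$, and put
$$e_i=\min_{0\le l\le m}\pi_i(l),\qquad Z=\sum_{i>p}e_i .$$

By (b) and (c), any answer is correct with posterior probability at most $\prod_i(1-e_i)\le e^{-Z}$. Since $1-e^{-Z}\ge\frac12\min(Z,1)$, we get $\mathbb E[\min(Z,1)]\le2\delta$.

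Define
$$J=\sum_{i>p}\mathbb E\Big[\pi_i(*)\log\frac{\pi_i(*)}{e_i}\Big].$$
For positive numbers $\pi,e,\vartheta$, we have $\pi\log(\pi/e)\ge\pi\log\vartheta-\vartheta e$. Use this with $\vartheta=n/\delta$ on $\{Z\le1\}$, and with $\vartheta=1$ elsewhere. We know that $\mathbb E[\pi_i(*)]=1-\epsilon$, that $\mathbb P(Z>1)\le2\delta$, and that $\mathbb E[Z\mathbf 1_{Z\le1}]\le2\delta$. Therefore
$$J\ge n(1-\epsilon-2\delta)\log(n/\delta)-3n.\tag{8}$$

**Step 3: the evidence that samples provide.** By conditioning, the factor $\pi_i(*)$ in front of the logarithm in $J$ can be replaced by $\mathbf 1_{Y_i=*}$. Let $\xi_i$ be the sum of the noise vectors in the $N_i$ pulls of arm $i$. On $\{Y_i=*\}$,
$$\log\frac{\pi_i(*)}{\pi_i(l)}=\log\frac{1-\epsilon}q+\frac{N_i}2\|x_*-x_l\|^2+\langle\xi_i,x_*-x_l\rangle .$$
Wald's second identity and (a) give $\mathbb E|\langle\xi_i,x_*-x_l\rangle|\le r\sqrt{\mathbb E N_i}$. Bound the largest noise term by the sum of their absolute values, sum over $i$, and apply the Cauchy–Schwarz inequality:
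$$J\le n\log(1/q)+\tfrac12r^2\bar\tau_{\mathcal B}+(m+1)r\sqrt{n\bar\tau_{\mathcal B}}.\tag{9}$$

**Step 4: conclusion.** Put $t=r^2\bar\tau_{\mathcal B}/(2n)$. By (8) and (9),
$$t+(m+1)\sqrt{2t}\ge(1-\epsilon-2\delta)\log(n/\delta)-3-\log(1/q).$$
So for all large $K$ and all small $\delta$,
$$\bar\tau_{\mathcal B}\ge(1-2\epsilon)\,\frac{2K\log(K/\delta)}{r^2}.$$
By (7), for all large $K$ and all small $\delta_0$,
$$\bar\tau_{\mathcal A}\le(1+c_1\epsilon)\,\frac{2K\log(1/\delta_0)}{D^2},$$
where $c_1$ depends only on $D^2/r^2=\kappa''$.

Choose $\epsilon$ so that $\kappa''(1-2\epsilon)/(1+c_1\epsilon)\ge\kappa'$. The inequality of the theorem then holds on average over the prior, and hence on some instance in its support. ∎

**Remark D.2.** The identifier $\mathcal A$ need not stop on instances outside the hard family, which the definition of correctness permits. The theorem does not rely on this. One can halve its risk, give a small fixed fraction of the rounds to any $\delta_0/2$-correct algorithm, and return the first answer produced. The result stops whenever that algorithm does, and (7) changes by a factor arbitrarily close to $1$.
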